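# Stable multi-clusters without a size hierarchy in networks of adaptively coupled phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slowly adapting networks of identical phase oscillators can split into frequency clusters, whose sizes are usually found to form a hierarchy. We show that stability does not require such a hierarchy. For an explicit open set of phase lags, every sufficiently small adaptation rate $\epsilon$, and all sufficiently large networks, we construct stable multi-cluster solutions of splay type with $\epsilon^{-1/3+o(1)}$ clusters whose sizes agree up to a factor $1+o(1)$. The exponent $1/3$ is optimal among multi-clusters in which any two clusters are unbalanced enough to coexist on their own. We also prove linear instability beyond this scale for multi-clusters with comparable sizes and with frequency gaps that vary slowly and are not too small. We do not prove an upper bound without such assumptions.

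## 1. Introduction

When the links of an oscillator network adapt to the activity of its nodes, identical oscillators can separate into groups with different frequencies. Such multi-clusters are among the basic patterns of adaptive networks [6]. A standard model for them is [1, 10]

$$\dot\phi_i=-\frac1N\sum_{j=1}^N\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\tag{1.1}$$

$$\dot\kappa_{ij}=-\epsilon\big(\sin(\phi_i-\phi_j+\beta)+\kappa_{ij}\big),\tag{1.2}$$

written in the frame that rotates with the common natural frequency. Throughout, $\epsilon>0$ and

$$\theta=\alpha-\beta,\qquad\gamma=\alpha+\beta,\qquad s=\sin\theta,\qquad c=\cos\theta .$$

Simulations of (1.1)–(1.2) produce clusters of markedly different sizes [10]. Berner, Schöll and Yanchuk [4] found the multi-clusters of splay type explicitly. From a numerical study of two-clusters they concluded that stability needs an imbalance between the sizes, and they proposed this as the explanation of the hierarchy. The existence threshold for two-clusters and the instability of two equal splay clusters were analysed in [5], and the stability of general splay one-clusters in [7]. Sufficient conditions for stable clusters in a different, weakly plastic model are given in [9]. Recent bifurcation studies of related models treat two or three clusters [2, 13]. We know of no stability result for (1.1)–(1.2) that is quantitative in the number $M$ of clusters.

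This article asks how far the imbalance requirement of [4, 5] can be strengthened when there are many clusters. For two clusters it says that the square roots of the relative sizes differ by at least a constant times $\sqrt\epsilon$. Imposed on all pairs, this leaves room for $O(\epsilon^{-1/3})$ clusters. We show that, on an open parameter set, stable states reach this number up to a factor $\epsilon^{o(1)}$, with asymptotically equal sizes.

The difficulty is uniformity in $M$. The weights between the clusters carry about $M^2$ oscillatory modes, many of them nearly resonant. They are damped at the rate $\epsilon$, whereas their interactions can be as large as $M\epsilon$. The proof rests on showing that these interactions are almost conservative when the frequency gaps vary slowly.

Section 2 states the main result. Section 3 reduces the linearization to explicit characteristic equations and gives criteria for stability and instability. Section 4 concludes. The propositions are proved in Appendix A.

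## 2. Multi-cluster solutions of splay type

Divide the oscillators into clusters of sizes $N_1,\dots,N_M$ and put $n_\mu=N_\mu/N$. For phases $a_{j,\mu}$ in cluster $\mu$, let $Z_k(\mathbf a_\mu)=N_\mu^{-1}\sum_j e^{\mathrm ika_{j,\mu}}$. For frequencies $\Omega_1<\dots<\Omega_M$, let $\Delta_{\mu\nu}=\Omega_\mu-\Omega_\nu$. It is shown in [4, section 3.1] that

$$\phi_{i,\mu}=\Omega_\mu t+a_{i,\mu},\qquad \kappa_{ij,\mu\nu}=-\operatorname{Im}\frac{\epsilon\,e^{\mathrm i(\phi_{i,\mu}-\phi_{j,\nu}+\beta)}}{\epsilon+\mathrm i\Delta_{\mu\nu}}\tag{2.1}$$

solves (1.1)–(1.2) whenever $Z_2(\mathbf a_\mu)=0$ for all $\mu$ and

$$\Omega=P(\Omega)\,n,\qquad P_{\mu\nu}(\Omega)=\frac\epsilon2\,\frac{c\epsilon-s\Delta_{\mu\nu}}{\epsilon^2+\Delta_{\mu\nu}^2}.\tag{2.2}$$

We call such a solution a *splay $M$-cluster*. These solutions come in continuous families, which motivates the following definition.

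**Definition 2.1.** A splay $M$-cluster is **stable** if every solution starting sufficiently close to it stays within a constant multiple of the initial distance for all $t\ge0$, and converges exponentially to a splay $M$-cluster with the same sizes and frequencies. It is **linearly unstable** if its variational equation has an exponentially growing solution.

Consider two clusters with all others removed, and let $s>0$, $c\neq0$. By (2.2), their frequency difference satisfies

$$\Delta^2-\tfrac c2(n_1-n_2)\Delta+\tfrac{\epsilon s}2(n_1+n_2)+\epsilon^2=0,$$

as in [4, 5]. A real root requires $c^2(n_1-n_2)^2\ge8\epsilon s(n_1+n_2)$. Hence, if any two of $M$ clusters can coexist on their own, then

$$|\sqrt{n_\mu}-\sqrt{n_\nu}|\ge 2\sqrt{\epsilon s}/|c|\qquad\text{for all }\mu\ne\nu.\tag{2.3}$$

Our main result holds on the open parameter set

$$s>0,\qquad c\ne0,\qquad\sin\gamma>0,\qquad\cos2\alpha<2s^2.\tag{2.4}$$

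This set contains all $(\alpha,\beta)$ with $\pi/4\le\alpha<\pi/2$ and $\alpha-\pi/2<\beta<\alpha$. In particular, it contains the point $(0.3\pi,0.23\pi)$ used in [4, 5] to illustrate the hierarchy.

**Proposition 2.2.** *Assume (2.4), let $M$ be sufficiently large, and put*

$$\epsilon_M=M^{-3}e^{-12\sqrt{\log M}}.$$

*For every $0<\epsilon\le\epsilon_M$ and every $N\ge1/\epsilon_M$, system (1.1)–(1.2) has at least $(2N\epsilon_M)^{M-1}$ stable splay $M$-clusters with pairwise different sets of cluster sizes. All of them satisfy (2.3) and*

$$n_\mu=\frac{1+o(1)}M\qquad(M\to\infty),$$

*uniformly in $\mu$, $\epsilon$ and $N$.*

**Corollary 2.3.** *Assume (2.4). Let $M_*(\epsilon)$ be the largest number of clusters, over all $N$, of a stable splay multi-cluster satisfying (2.3). For small $\epsilon$,*

$$\epsilon^{-1/3}e^{-3\sqrt{\log(1/\epsilon)}}\le M_*(\epsilon)\le1+\Big(\frac{3c^2}{4s\epsilon}\Big)^{1/3}.$$

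*Proof.* If $M$ is the left-hand side rounded up, then $\epsilon\le\epsilon_M$, and Proposition 2.2 applies. Conversely, by (2.3) the $k$th smallest relative size is at least $4\epsilon s(k-1)^2/c^2$. Summing gives $1\ge4\epsilon s(M-1)^3/(3c^2)$. ∎

## 3. Stability of cluster solutions

### 3.1. Characteristic equations

For $\operatorname{Re}\lambda\ge0$, write $p=\lambda+\epsilon$ and

$$H_{\mu\nu}(p)=\frac{\epsilon n_\nu}2\,\frac{sp+c\Delta_{\mu\nu}}{p^2+\Delta_{\mu\nu}^2}=\frac{\epsilon n_\nu}{4\mathrm i}\Big(\frac{e^{\mathrm i\theta}}{p-\mathrm i\Delta_{\mu\nu}}-\frac{e^{-\mathrm i\theta}}{p+\mathrm i\Delta_{\mu\nu}}\Big),$$

$$q(\Delta)=\frac{e^{\mathrm i\theta}}{(\Delta+\mathrm i\epsilon)(p-\mathrm i\Delta)}+\frac{e^{-\mathrm i\theta}}{(\Delta-\mathrm i\epsilon)(p+\mathrm i\Delta)}.$$

Then $H_{\mu\nu}(\epsilon)-H_{\mu\nu}(p)=\lambda\epsilon n_\nu q(\Delta_{\mu\nu})/4$. Define scalar functions $D_\mu$ and $M\times M$ matrices $T$ and $V$ by

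$$D_\mu(\lambda)=\lambda+\sum_\nu\big(H_{\mu\nu}(\epsilon)-H_{\mu\nu}(\lambda+\epsilon)\big),$$

$$(T(\lambda)m)_\mu=m_\mu+\frac\epsilon4\sum_{\nu\ne\mu}n_\nu\,q(\Delta_{\mu\nu})(m_\mu-m_\nu),$$

$$(V(\lambda)v)_\mu=D_\mu(\lambda+2\mathrm i\Omega_\mu)v_\mu-\frac{\mathrm i\epsilon e^{\mathrm i\gamma}}4\sum_\nu n_\nu\Big(\frac1{\epsilon+\mathrm i\Delta_{\mu\nu}}+\frac1{p+\mathrm i(\Omega_\mu+\Omega_\nu)}\Big)v_\nu .$$

The function $D_\mu$ describes oscillators leaving cluster $\mu$, in the spirit of the evaporation exponents of [12]. The matrix $T$ describes rigid shifts of the clusters, and $V$ describes violations of the splay conditions. For $M=1$ they reproduce the rotating-wave eigenvalue equations of [4].

**Lemma 3.1.** *Consider a splay $M$-cluster.*

(i) *If $T(\lambda)$ is singular for some $\operatorname{Re}\lambda>0$, then the solution is linearly unstable.*

(ii) *Suppose $Z_4(\mathbf a_\mu)=0$ for all $\mu$. If all $D_\mu(\lambda)/\lambda$, $T(\lambda)$ and $V(\lambda)$ are invertible for every $\operatorname{Re}\lambda\ge0$, then the solution is stable.*

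*Proof.* Let $u_i=\delta\phi_i$, $u_{ij}=u_i-u_j$ and $\phi_{ij}=\phi_i-\phi_j$, and extend $u$ by zero to $t<0$. Then

$$\delta\kappa_{ij}(t)=e^{-\epsilon t}\delta\kappa_{ij}(0)-\epsilon\int_0^\infty e^{-\epsilon\tau}\cos(\phi_{ij}(t-\tau)+\beta)\,u_{ij}(t-\tau)\,d\tau .$$

Moreover, $\kappa_{ij}(t)=-\epsilon\int_0^\infty e^{-\epsilon\tau}\sin(\phi_{ij}(t-\tau)+\beta)\,d\tau$. Insert both formulas into the linearization of (1.1). With $\Delta=\dot\phi_{ij}$, this gives

$$\begin{aligned}\dot u_i=F_i+\frac\epsilon{2N}\sum_j\int_0^\infty e^{-\epsilon\tau}\Big[&\sin(2\phi_{ij}(t)-\Delta\tau+\gamma)\big(u_{ij}(t)+u_{ij}(t-\tau)\big)\\&-\sin(\Delta\tau+\theta)\big(u_{ij}(t)-u_{ij}(t-\tau)\big)\Big]d\tau .\end{aligned}\tag{3.1}$$

Here $F_i$ is $e^{-\epsilon t}$ times a trigonometric sum that depends linearly on $\delta\kappa(0)$.

Let $m_\nu$ and $v_\nu$ be the averages of $u_j$ and $e^{-2\mathrm i\phi_j}u_j$ over cluster $\nu$. Since $Z_2=0$, the first line of the integrand contributes, for $i$ in cluster $\mu$,

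$$2\operatorname{Re}\Big[e^{2\mathrm i\phi_i}\frac{\mathrm i\epsilon e^{\mathrm i\gamma}}4\sum_\nu n_\nu\int_0^\infty e^{-\epsilon\tau}\big(e^{-\mathrm i\Delta_{\mu\nu}\tau}v_\nu(t)+e^{-\mathrm i(\Omega_\mu+\Omega_\nu)\tau}v_\nu(t-\tau)\big)d\tau\Big].$$

The second line depends on the $u_j$ only through the $m_\nu$.

(i) If $T(\lambda)m=0$, take $u_{i,\mu}=e^{\lambda t}m_\mu$ for all real $t$, and define $\delta\kappa$ by the integral over the whole past. Then $v=0$, and (3.1) holds with $F=0$.

(ii) Write $u_i=m_\mu+2\operatorname{Re}(v_\mu e^{2\mathrm i\phi_i})+u_i^\perp$. Since $Z_2=Z_4=0$, this decomposition is orthogonal, and (3.1) decouples. After Laplace transformation, the operators acting on $u^\perp$, $m$ and $v$ are $D_\mu(\lambda)$, $\lambda T(\lambda)$ and $V(\lambda)$.

All transforms are rational. Their poles lie in $\operatorname{Re}\lambda<0$, apart from at most a simple pole at $0$ for $u^\perp$ and $m$. Hence $u$ converges exponentially to a constant vector with $v=0$, and $\delta\kappa$ approaches the corresponding variation of (2.1).

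Let $\mathcal S$ be the invariant set of all states (2.1) with the given sizes and frequencies. It is a smooth manifold near its compact subset $\mathcal S_0$ on which all $Z_4$ vanish. We have shown that variations approach the tangent bundle of $\mathcal S$ exponentially. This is uniform on $\mathcal S_0$, because $D_\mu$, $T$ and $V$ do not depend on the phases.

Consequently, for some $t_0$, the time-$t_0$ map at least halves the distance to $\mathcal S$ in a neighbourhood of $\mathcal S_0$. Since $\dot\phi_{i,\mu}=\Omega_\mu$ on $\mathcal S$, each step changes $\phi_{i,\mu}-\Omega_\mu t$ by at most a constant times this distance. Summing the geometric series shows that nearby solutions remain in the neighbourhood and converge as claimed. ∎

### 3.2. Frequency combs

Let $g_\mu=\Omega_{\mu+1}-\Omega_\mu$ and put

$$\delta=\min_\mu g_\mu,\qquad d=\min_{(\nu,\xi)\ne(\mu,\mu)}|\Omega_\nu+\Omega_\xi-2\Omega_\mu|\le\delta .$$

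Thus $d$ measures how far the frequencies are from containing a three-term arithmetic progression.

**Definition 3.2.** Put $\varrho_\mu=1/g_\mu$ for $1\le\mu<M$, and $\varrho_\mu=0$ for all other integers $\mu$. The frequencies form a **$K$-comb** if $|\varrho_{\mu+1}-\varrho_\mu|\le K/(M\delta)$ for all $\mu$.

In a comb, the local density of frequencies varies slowly and tapers off at both ends.

**Proposition 3.3.** *Assume (2.4) and fix $K$. Consider a sequence of splay $M$-clusters, with $M\to\infty$ and all $Z_4(\mathbf a_\mu)=0$, whose frequencies form $K$-combs. Suppose*

$$\Omega_M-\Omega_1=o(1/M),\qquad\epsilon\log M=o\big((M\delta)^3\big),\qquad\epsilon=o(d).\tag{3.2}$$

*Then all but finitely many of them are stable.*

Condition (2.3) is not necessary for existence when there are many clusters: combs exist far beyond it, see Remark A.5. The next result shows that these combs are unstable.

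**Proposition 3.4.** *Let $s>0$, $c\ne0$ and $K\ge1$. There is a constant $C$ with the following property. A splay $M$-cluster with $M\ge C$ is linearly unstable if its frequencies form a $K$-comb, $1/K\le Mn_\mu\le K$ for all $\mu$, and*

$$CM^{-3}\le\epsilon\le(M\delta)^2/\log^3M .$$

For the combs used to prove Proposition 2.2, stability is therefore lost at $\epsilon=M^{-3+o(1)}$, although such combs still exist at $\epsilon=M^{-2+o(1)}$.

## 4. Conclusions

On the parameter set (2.4), a size hierarchy is not necessary for stability. Stable states can contain $\epsilon^{-1/3+o(1)}$ clusters of asymptotically equal size. At a fixed small $\epsilon$, the number of coexisting stable size patterns grows at least like a power of $N$ with exponent $\epsilon^{-1/3+o(1)}$. In particular, the scale $\sqrt\epsilon$ in (2.3) cannot be replaced by $\epsilon^a$ with $a<1/2$ in any necessary condition for stability, since that would allow only $O(\epsilon^{-2a/3})$ clusters.

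These results do not conflict with the simulations in [4, 5, 10]. Our cluster sizes are pairwise different, the estimates are asymptotic, and we make no claim about basins of attraction.

We have proved optimality of the exponent $1/3$ only under (2.3) and for the combs of Proposition 3.4. Whether irregular or very tightly packed frequencies can support more stable clusters remains open.

## Appendix A. Proofs of the propositions from sections 2–3

### A.1. Preliminaries

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\alpha$, $\beta$ and $K$. Put

$$w_\mu=Mn_\mu,\qquad W=\frac{M\delta}K,\qquad\eta=\frac\epsilon{M\delta^2}.$$

Since $P_{\mu\mu}=c/2$ and $|P_{\mu\nu}|\le\epsilon/(2|\Delta_{\mu\nu}|)$, equation (2.2) gives

$$|\Omega_\mu-cn_\mu/2|\lesssim\frac{\epsilon\log M}\delta\max_\nu|n_\nu|.\tag{A.1}$$

Under (3.2) we have $MW=o(1)$, $\eta\log M=o(MW)$ and $\epsilon\log M=o(\delta)$. Then (A.1) and $\sum n_\mu=1$ yield, in this order,

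$$w_\mu=1+o(1),\qquad w_\mu-w_\nu=\frac{2M}c\Delta_{\mu\nu}(1+o(1)).\tag{A.2}$$

In particular, $|w_\mu-w_\nu|\lesssim|\Delta_{\mu\nu}|/W$.

Let $\delta_\mu$ be the distance from $\Omega_\mu$ to the nearest other frequency. Put $\ell_\mu=W/(4\delta_\mu)$ and $J_\mu=\{\nu\in\mathbb Z:|\nu-\mu|\le\ell_\mu\}$.

**Lemma A.1.** *In a $K$-comb, $J_\mu\subset\{1,\dots,M\}$, and $|\Delta_{\mu\nu}|\ge W/6$ for $\nu\notin J_\mu$. The gaps between consecutive elements of $J_\mu$ lie in $[2\delta_\mu/3,2\delta_\mu]$ and satisfy $|g_\xi-g_{\xi'}|\le4\delta_\mu^2|\xi-\xi'|/W$. Hence*

$$\Delta_{\mu\nu}=(\mu-\nu)\delta_\mu\big(1+O(|\Delta_{\mu\nu}|/W)\big)\qquad(\nu\in J_\mu).\tag{A.3}$$

*Proof.* If $\ell_\mu<1$, then $J_\mu=\{\mu\}$ and $\delta_\mu>W/4$. Otherwise, use $1/\delta_\mu=\max(\varrho_{\mu-1},\varrho_\mu)$. For $\mu-\lfloor\ell_\mu\rfloor-1\le\xi\le\mu+\lfloor\ell_\mu\rfloor$ we get

$$|\varrho_\xi-1/\delta_\mu|\le2\ell_\mu/W=1/(2\delta_\mu).$$

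So these gaps exist and lie in the stated interval. The remaining claims follow from $|g_\xi-g_{\xi'}|=g_\xi g_{\xi'}|\varrho_\xi-\varrho_{\xi'}|$ and by summing gaps. ∎

### A.2. Proof of Proposition 3.3: the functions $D_\mu$ and the matrix $V$

We verify the hypotheses of Lemma 3.1(ii). All estimates are uniform in $\operatorname{Re}\lambda\ge0$.

For real $x$, the number $z=\epsilon/(p-\mathrm ix)$ lies in the compact disc

$$\mathbb D=\{0\}\cup\{z:\operatorname{Re}(1/z)\ge1\}\subset\{|z|\le1\}.$$

Call the pole $\mathrm ix$ *close* if $|p-\mathrm ix|<d/2$. For fixed $\mu$, the $2M-1$ numbers $0$ and $\pm\Delta_{\mu\nu}$, $\nu\ne\mu$, are $d$-separated. Hence at most one of the corresponding poles is close, also after a common translation. The sum of $|z|$ over the other poles is $O(\epsilon/d+\epsilon\log M/\delta)=o(1)$.

Using $p/(p\mp\mathrm i\Delta)=1\pm\mathrm i\Delta/(p\mp\mathrm i\Delta)$ and (A.2), we obtain

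$$4Mp\,\frac{D_\mu(\lambda)}\lambda=4Mp+2s+\mathrm i\sum_{\nu\ne\mu}\Big(\frac{\epsilon e^{\mathrm i\theta}}{p-\mathrm i\Delta_{\mu\nu}}-\frac{\epsilon e^{-\mathrm i\theta}}{p+\mathrm i\Delta_{\mu\nu}}\Big)+o(1).$$

If no pole in the sum is close, the real part is at least $2s-o(1)$. Otherwise $Mp=o(1)$, and the expression is $2s\pm\mathrm ie^{\pm\mathrm i\theta}z+o(1)$ with $z\in\mathbb D$. The zero of this affine function has $\operatorname{Re}(1/z)=1/2$, so it lies outside $\mathbb D$. Thus $D_\mu(\lambda)/\lambda\ne0$.

For $V$, put

$$B_*=2\mathrm is+e^{\mathrm i\gamma},\qquad z_{\mu\nu}=\frac{\epsilon}{p+\mathrm i(\Omega_\mu+\Omega_\nu)},\qquad z'_{\mu\nu}=\frac{\epsilon}{p+\mathrm i(3\Omega_\mu-\Omega_\nu)}.$$

Up to $o(\max_\nu|v_\nu|)$,

$$4\mathrm iM(Vv)_\mu=\Big[4\mathrm iM(\lambda+2\mathrm i\Omega_\mu)+B_*-\sum_\nu\big(e^{\mathrm i\theta}z_{\mu\nu}-e^{-\mathrm i\theta}z'_{\mu\nu}\big)\Big]v_\mu+e^{\mathrm i\gamma}\sum_\nu z_{\mu\nu}v_\nu .$$

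The poles of row $\mu$ are $-\mathrm i(2\Omega_\mu\mp\Delta_{\mu\nu})$, and we may discard all but a close one. If there is a close pole, then $M(\lambda+2\mathrm i\Omega_\mu)=o(1)$. Note that $|B_*|^2=1+4s^2+4s\sin\gamma$. The remaining matrix is block diagonal, with blocks of four kinds.

1. *No pole is close.* The entry has imaginary part at least $2s+\sin\gamma>0$.
2. *The pole with $\nu=\mu$ is close.* The entry is $B_*-(2\mathrm is-e^{\mathrm i\gamma})z$, and $|2\mathrm is-e^{\mathrm i\gamma}|<|B_*|$.
3. *The pole of $z'_{\mu\nu}$, $\nu\neq\mu$, is close.* The entry is $B_*+e^{-\mathrm i\theta}z$, and $|B_*|>1$.
4. *The pole of $z_{\mu\nu}=z_{\nu\mu}$, $\nu\ne\mu$, is close.* Rows $\mu$ and $\nu$ form a $2\times2$ block with eigenvectors $(1,\mp1)$ and eigenvalues $B_*-(e^{\mathrm i\theta}\pm e^{\mathrm i\gamma})z$.

In the last case, a direct calculation gives

$$|B_*|^2-\operatorname{Re}\big[(e^{\mathrm i\theta}+e^{\mathrm i\gamma})\overline{B_*}\big]=2s^2-\cos2\alpha>0.$$

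For the other sign, this difference is larger by $2+4s\sin\gamma$. So neither eigenvalue vanishes on $\mathbb D$.

By compactness, all blocks have uniformly bounded inverses. Hence $V(\lambda)$ is invertible for large $M$.

### A.3. Proof of Proposition 3.3: the matrix $T$

The argument has three steps. We first separate the resonant pairs of clusters from a nonresonant background. We then show that the background is almost Hermitian and almost translation invariant. Finally, these two properties give an energy estimate for the resonant pairs.

Write $p=r+\mathrm i\omega$ with $r\ge\epsilon$. By conjugation we may assume $\omega\ge0$. In this subsection, $\|\cdot\|$ is the larger of the maximal absolute row sum and column sum. This norm is submultiplicative and dominates the spectral norm. Put $\delta'=\delta/10$ and

$$\psi(\Delta)=\frac1{|\Delta|}+\sum_\pm\frac1{\max(|\omega\pm\Delta|,\delta')}.$$

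Since the frequencies are $\delta$-separated and $|\Delta|\psi\lesssim1+\omega\psi$, sums over $\Delta=\Delta_{\mu\nu}$, $\nu\ne\mu$, satisfy

$$\sum\psi\lesssim\frac{\log M}\delta,\qquad\sum\psi^2\lesssim\frac1{\delta^2},\qquad\sum|\Delta|\psi^2\lesssim\frac{(\omega+\delta)\log M}{\delta^2}.\tag{A.4}$$

If $r\ge\delta'$ or $\omega\le\delta/2$, then $|q|\lesssim\psi^2$. In that case $\|T-I\|\lesssim\eta=o(1)$, and $T$ is invertible. From now on, $r<\delta'$ and $\omega>\delta/2$.

Let $\zeta(x)=x/\max(x^2,\delta'^2)$ and define $R$ by

$$\frac1{r+\mathrm ix}=-\mathrm i\zeta(x)+R(x).$$

For $|x|\ge\delta'$ we have $|R(x)|\le r/x^2$. For $|x|<\delta'$ we have

$$R(x)=\frac{1-x^2/\delta'^2+\mathrm irx/\delta'^2}{r+\mathrm ix},\qquad|R|^2\le\frac1{r^2+x^2},\qquad\operatorname{Re}R=\frac r{r^2+x^2}.$$

Thus $|\operatorname{Im}R|\le|x|/(r^2+x^2)$, and for $\Delta\ge\delta$,

$$\operatorname{Re}\frac{\Delta+\mathrm i\epsilon}{R(x)}\ge r\Delta-\epsilon\delta'\ge0.9\,r\Delta\qquad(|x|<\delta').\tag{A.5}$$

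The background kernel is

$$q_0(\Delta)=-\frac{\mathrm i}\Delta\big(e^{\mathrm i\theta}\zeta(\omega-\Delta)+e^{-\mathrm i\theta}\zeta(\omega+\Delta)\big).$$

It satisfies $q_0(-\Delta)=\overline{q_0(\Delta)}$ and

$$|q_0(\Delta)|\le\frac{\psi(\Delta)}{|\Delta|}\le\psi(\Delta)^2,\qquad|q_0(\Delta)-q_0(\tilde\Delta)|\lesssim\frac{|\Delta-\tilde\Delta|}{|\Delta|}\big(\psi(\Delta)^2+\psi(\tilde\Delta)^2\big).\tag{A.6}$$

The second bound follows from

$$|\zeta(x)-\zeta(y)|\le\frac{|x-y|}{\max(|x|,\delta')\max(|y|,\delta')}.$$

This is an equality when $|x|$ and $|y|$ lie on the same side of $\delta'$. Otherwise it reduces, after squaring, to $(x^2-\delta'^2)(y^2-\delta'^2)\le0$.

With $\sigma=\epsilon/(4M)=\eta\delta^2/4$ and $w=\operatorname{diag}(w_\mu)$, define Hermitian matrices $A$, $\Gamma$ and $G$ by

$$A_{\mu\nu}=-\sigma w_\mu w_\nu q_0(\Delta_{\mu\nu})\quad(\nu\ne\mu),\qquad A_{\mu\mu}=-\operatorname{Re}\sum_{\nu\ne\mu}A_{\mu\nu},$$

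$$\Gamma=(w+A)^{-1}=w^{-1}+G.$$

By (A.4), $\|A\|\lesssim\eta$ and $\|G\|\lesssim\eta$.

The seminorm $[X]=\max_\mu\sum_\nu|X_{\mu\nu}\Delta_{\mu\nu}|$ obeys $[XY]\le[X]\|Y\|+\|X\|[Y]$. We have $[A]\lesssim\eta\delta\log M$, and the Neumann series gives the same bound for $[G]$. Hence, for every $x>0$,

$$\sum_{\nu:\,|\Delta_{\mu\nu}|\ge x}\big(|A_{\mu\nu}|+|G_{\mu\nu}|\big)\lesssim\frac{\eta\delta\log M}x.\tag{A.7}$$

Call an ordered pair $b=(\mu,\nu)$ *resonant* if $\Delta_b=\Delta_{\mu\nu}$ satisfies $|\Delta_b-\omega|<\delta'$. Each index is the first entry of at most one resonant pair, and the second entry of at most one. For resonant pairs $b=(\mu,\nu)$ and $b'=(\mu',\nu')$, put

$$S_{bb'}=G_{\mu\mu'}-G_{\nu\nu'}.$$

The next two lemmas bound the background errors in terms of

$$\mathcal E=\frac{\eta\,\omega\log M}W.$$

**Lemma A.2.** $\big|\operatorname{Im}\sum_{\nu\ne\mu}A_{\mu\nu}\big|\lesssim\mathcal E$ *for every $\mu$.*

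*Proof.* The indices outside $J_\mu$ contribute $O(\mathcal E)$ by Lemma A.1 and (A.7). Inside $J_\mu$, pair $\mu-l$ with $\mu+l$. By (A.3), their distances $\Delta$ and $\tilde\Delta$ from $\Omega_\mu$ are comparable and differ by $O(\Delta^2/W)$. By (A.2), their weights differ by $O(\Delta/W)$. Since $\operatorname{Im}q_0$ is odd, (A.6) bounds their joint contribution by a constant times

$$\sigma\frac\Delta W\big(\psi(\Delta)^2+\psi(\tilde\Delta)^2\big).$$

Now apply the last estimate in (A.4). ∎

**Lemma A.3.** $\|S\|\lesssim\mathcal E$.

*Proof.* If $\omega\ge W/100$, use $\|S\|\le2\|G\|$. Let $\omega<W/100$. Since $S$ is Hermitian, it suffices to estimate the row of a fixed $b=(\mu,\nu)$.

Put $j=\mu-\nu\ge1$. Since $\Delta_b\le1.2\,\omega$, Lemma A.1 gives $\nu\in J_\mu$ and $j\le1.8\,\omega/\delta_\mu\le\ell_\mu/4$. Let $\tau$ be the cyclic shift of $\{1,\dots,M\}$ by $-j$, and write $X^\tau_{\xi\xi'}=X_{\tau\xi,\tau\xi'}$.

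Call $\xi$ *inner* if $|\xi-\mu|\le\ell_\mu/2$, and *central* if $|\xi-\mu|\le\ell_\mu/4$. For inner $\xi$ and $\xi'$, Lemma A.1 and (A.2) give

$$|\Delta_{\tau\xi,\tau\xi'}-\Delta_{\xi\xi'}|\le11\frac\omega W|\Delta_{\xi\xi'}|,\qquad|w_\xi-w_{\tau\xi}|\lesssim\frac\omega W.\tag{A.8}$$

If $\xi$ is central and $\xi'$ is not inner, then both $|\Delta_{\xi\xi'}|$ and $|\Delta_{\tau\xi,\tau\xi'}|$ are at least $W/24$. Thus every central row of $A-A^\tau$ has absolute sum $O(\mathcal E)$. Indeed, we use (A.4), (A.6) and (A.8) for the inner columns, and (A.7) for the others. The diagonal entry is bounded by the off-diagonal sum.

The resolvent identity gives

$$G-G^\tau=-\Gamma(A-A^\tau)\Gamma^\tau-G(w-w^\tau)\Gamma^\tau-w^{-1}(w-w^\tau)G^\tau .$$

Noncentral indices $\xi$ satisfy $|\Delta_{\mu\xi}|\ge W/24$. By (A.7), they carry total weight $O(\mathcal E)$ in row $\mu$ of $\Gamma$ and of $G$. Together with (A.8) and $\|G\|\lesssim\eta$, this bounds row $\mu$ of each of the three terms by $O(\mathcal E)$. Hence

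$$\sum_\xi|G_{\mu\xi}-G_{\nu,\tau\xi}|\lesssim\mathcal E.\tag{A.9}$$

Put $x_0=W\delta/(100\,\omega)\le W/50$. If $b'=(\mu',\nu')$ is resonant and $|\Delta_{\mu\mu'}|\le x_0$, then $\mu'$ is central, and (A.8) yields

$$|\Omega_{\tau\mu'}-\Omega_{\nu'}|\le|\Delta_{b'}-\Delta_b|+11\,\omega x_0/W<\delta .$$

So $\nu'=\tau\mu'$, and these pairs are covered by (A.9).

All other resonant pairs satisfy $|\Delta_{\mu\mu'}|>x_0$ and

$$|\Delta_{\nu\nu'}|\ge|\Delta_{\mu\mu'}|-\delta/5\ge0.8\,|\Delta_{\mu\mu'}|.$$

By (A.7), they contribute $O(\eta\delta\log M/x_0)=O(\mathcal E)$. ∎

We now complete the proof of Proposition 3.3. Suppose $Tm=0$. For each resonant pair $b=(\mu,\nu)$, put

$$R_b=R(\omega-\Delta_b),\qquad y_b=\frac{w_\mu w_\nu R_b}{\Delta_b+\mathrm i\epsilon}(m_\mu-m_\nu).$$

Let $y^+\in\mathbb C^M$ carry $y_b$ at the index $\mu$, and let $y^-$ carry $y_b$ at the index $\nu$, with zeros elsewhere. The equation $wTm=0$ becomes

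$$(w+A+E)\,m=-\sigma\big(e^{\mathrm i\theta}y^++e^{-\mathrm i\theta}y^-\big).\tag{A.10}$$

The matrix $E$ collects three contributions: the imaginary diagonal of Lemma A.2, the nonresonant values of $R$, and the error from replacing $\Delta\pm\mathrm i\epsilon$ by $\Delta$ in $q_0$. The last two change the kernel by $O(r\psi^2/\delta)$. Hence

$$\|E\|\lesssim\min\big(\eta,\ \eta r/\delta+\mathcal E\big).$$

In particular, $w+A+E$ is invertible, with inverse $\Gamma+O(\|E\|)$.

Put $Y=\sum_b\Delta_b|y_b|^2/(w_\mu w_\nu)$, so that $Y\gtrsim\omega|y|^2$. By the definition of $y_b$ and (A.5),

$$\operatorname{Re}\,(y^+-y^-)^*m=\sum_b\operatorname{Re}\frac{\Delta_b+\mathrm i\epsilon}{R_b}\,\frac{|y_b|^2}{w_\mu w_\nu}\ge0.9\,rY.\tag{A.11}$$

We evaluate the same quantity from (A.10). Since $\Gamma$ is Hermitian, the mixed terms $e^{-\mathrm i\theta}(y^+)^*\Gamma y^--e^{\mathrm i\theta}(y^-)^*\Gamma y^+$ are purely imaginary. Therefore

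$$\begin{aligned}\operatorname{Re}\,(y^+-y^-)^*m&=-\sigma c\big((y^+)^*\Gamma y^+-(y^-)^*\Gamma y^-\big)+O(\sigma\|E\||y|^2)\\&=\sigma c\sum_b\frac{w_\mu-w_\nu}{w_\mu w_\nu}|y_b|^2+O\big(\sigma(\|E\|+\|S\|)|y|^2\big).\end{aligned}$$

By (A.2), the first term equals $(\tfrac12+o(1))\epsilon Y$. The error is $o(rY)$, because

$$\frac{\sigma\eta r}\delta=\frac{\eta^2\delta r}4=o(r\omega),\qquad\sigma\mathcal E=\epsilon\omega\,\frac{\eta\log M}{4MW}=o(\epsilon\omega).$$

Since $r\ge\epsilon$, comparison with (A.11) forces $y=0$ for large $M$. Then $m=0$ by (A.10). Thus $T(\lambda)$ is invertible, and Lemma 3.1(ii) applies. ∎

### A.4. Proof of Proposition 2.2

We first remove arithmetic progressions by a small rounding. The next lemma is a standard colouring form of Behrend's sphere construction [3], combined with the progression-free set of ternary numbers from [8].

**Lemma A.4.** *For large $M$, there are integers $L\le e^{11\sqrt{\log M}}$ and $0\le\chi(k)<L/2$ such that the numbers $Lk+\chi(k)$, $0\le k\le M^3$, contain no nontrivial three-term arithmetic progression.*

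*Proof.* Let $l=\lceil\sqrt{\log M}\rceil$, and let $Q$ be the least odd integer larger than $M^{3/l}$. Colour $k$ by the parities of its $l$ digits in base $Q$ together with the sum of their squares. This uses at most $lQ^22^l\le e^{6.8\sqrt{\log M}}$ colours.

Suppose $k_1+k_3=2k_2$ with all three of the same colour. The corresponding combinations of digits are even and smaller than $2Q$ in modulus. The lowest nonzero one would be divisible by $Q$, hence by $2Q$, which is impossible. So the three digit vectors form a progression on a sphere, and they coincide.

Number the colours with $l'$ binary digits, where $l'$ is minimal. Let $\chi(k)$ be the number of the colour of $k$, read in base $3$, and put $L=3^{l'}$. The bound on $L$ holds because $6.8\log_23<11$. Since $\chi<L/2$, a progression among the $Lk+\chi(k)$ gives a progression in $k$ and one in $\chi(k)$. The latter is constant because its ternary digits are $0$ or $1$. Hence the colours agree, and so do the $k$. ∎

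*Frequencies.* Put $W_0=1/(M\log^2M)$, $h=W_0/M^2$ and $d_0=h/L$. Define

$$x_1^0=0,\qquad x^0_{\mu+1}-x^0_\mu=\frac{W_0}{\min(\mu,M-\mu)},$$

$$k_\mu=\lfloor x^0_\mu/h\rfloor,\qquad x_\mu=d_0\big(Lk_\mu+\chi(k_\mu)\big).$$

The $k_\mu$ are distinct and at most $M^3$.

Consider any $\Omega$ within $d_0/10$ of a translate of $x$ in the maximum norm. Lemma A.4 gives $d\ge d_0/2$. The gaps of $\Omega$ differ from those of $x^0$ by at most $2h$. Hence $M\delta=(2+o(1))W_0$, and each $\varrho_\mu$ differs from $\min(\mu,M-\mu)/W_0$ by at most $1/W_0$. It follows that $|\varrho_{\mu+1}-\varrho_\mu|\le3/W_0$, so $\Omega$ is a $7$-comb. Furthermore,

$$\Omega_M-\Omega_1\lesssim\frac1{M\log M},\qquad\frac{\epsilon_M\log M}{(M\delta)^3}\lesssim\epsilon_MM^3\log^7M\to0,\qquad\frac{\epsilon_M}{d_0}\le\frac{\log^2M}{e^{\sqrt{\log M}}}\to0 .$$

Thus (3.2) holds uniformly for $\epsilon\le\epsilon_M$.

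*Sizes.* The matrix $P(x)$ is unchanged by translations of $x$, and equals $\frac c2I+o(1)$ in the row-sum norm. So it is invertible, and $\mathbf 1^TP(x)^{-1}\mathbf 1\ne0$. Choose the translate $\Omega^0$ of $x$ for which $n^0=P(x)^{-1}\Omega^0$ has sum $1$. As in (A.2), $n^0_\mu=(1+o(1))/M$.

Let $n$ have sum $1$ and satisfy $\max_\mu|n_\mu-n^0_\mu|\le d_0/20$. On the ball of radius $d_0/10$ about $\Omega^0$, the map $\Omega\mapsto P(\Omega)n$ has Lipschitz constant $O(\eta)=o(1)$, because $|\partial P_{\mu\nu}/\partial\Delta_{\mu\nu}|\le\epsilon/(2\Delta_{\mu\nu}^2)$. It moves the centre by at most $d_0/20$. It therefore has a fixed point in the ball, which solves (2.2).

If all $N_\mu=Nn_\mu$ are integers, take $a_{j,\mu}=2\pi j/N_\mu$. Since $N_\mu\ge5$, we have $Z_2=Z_4=0$. Proposition 3.3 applies to every sequence of such choices, so all these solutions are stable once $M$ is large.

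By (A.2), the sizes are strictly monotone in $\mu$ and equal $(1+o(1))/M$. They also satisfy $|\sqrt{n_\mu}-\sqrt{n_\nu}|\gtrsim\sqrt M\,\delta=\sqrt{\epsilon/\eta}$, which implies (2.3).

*Counting.* Choose an integer vector with sum $N$ within distance $1$ of $Nn^0$ in the maximum norm. We may add any zero-sum integer vector with entries in $[-a,a]$, where

$$a=\lfloor Nd_0/20\rfloor-1\ge2N\epsilon_M.$$

Among all integer vectors in $[-a,a]^M$, the most frequent sum is zero. So there are at least $(2a+1)^M/(2aM+1)\ge a^{M-1}$ choices. By monotonicity, they give different sets of sizes. ∎

**Remark A.5.** For the same frequencies, the construction of $n^0=(1+o(1))\mathbf 1/M$ works for all $\epsilon\le M^{-2}/\log^7M$, since it only needs $\epsilon\log M=o(\delta)$. The rational map $\Omega\mapsto P(\Omega)^{-1}\Omega$ has a Jacobian close to $\frac2cI$ for widely and evenly spaced frequencies, so it is locally invertible on a dense set. An arbitrarily small change of $\Omega$ therefore makes the sizes rational, and a common rescaling of $\Omega$, $n$ and $\epsilon$ restores $\sum n_\mu=1$. Thus solutions covered by Proposition 3.4 exist for a dense set of $\epsilon$ in $[CM^{-3},M^{-2}/\log^7M]$.

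### A.5. Proof of Proposition 3.4

We use the weighted Hilbert inequality of Montgomery and Vaughan [11]. For distinct real $\Omega_\mu$ with nearest-neighbour distances $\delta_\mu$, and complex $u_\mu$, it states that

$$\Big|\sum_{\mu\ne\nu}\frac{\overline{u_\mu}u_\nu}{\Omega_\mu-\Omega_\nu}\Big|\le\frac{3\pi}2\sum_\mu\frac{|u_\mu|^2}{\delta_\mu}.\tag{A.12}$$

It implies $\int_0^t|\sum_\mu u_\mu e^{\mathrm i\Omega_\mu\tau}|^2d\tau\le(t+3\pi/\delta)|u|^2$. Writing $1/(p\mp\mathrm i\Delta)$ as a Laplace integral and using the Cauchy–Schwarz inequality, we obtain the spectral norm bound

$$\Big\|\Big(\frac1{p\mp\mathrm i\Delta_{\mu\nu}}\Big)_{\mu\nu}\Big\|_2\le\frac1{\operatorname{Re}p}+\frac{3\pi}\delta.\tag{A.13}$$

Suppose the proposition is false. By Lemma 3.1(i), there is a sequence of solutions satisfying its hypotheses with $M\to\infty$, $\epsilon M^3\to\infty$ and $\eta\le M/\log^3M$, for which $T(\lambda)$ is invertible throughout $\operatorname{Re}\lambda>0$.

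By (A.1), $M\delta\lesssim1/M+\eta\delta\log M$, so $\delta\lesssim M^{-2}$. Consequently $\eta\gtrsim\epsilon M^3\to\infty$. With $\Lambda=\eta\delta=\epsilon/(M\delta)$, we have

$$\frac\delta\Lambda\to0,\qquad\frac\epsilon\delta+\frac\Lambda W\lesssim\frac1{\log^3M},\qquad|w_\mu-w_\nu|\lesssim\frac{|\Delta_{\mu\nu}|}W+\frac1{\log^2M}.\tag{A.14}$$

*Step 1: a comparison matrix.* Define

$$(B_0)_{\mu\mu}=\frac{\epsilon}{2M}\frac{\pi s\,w_\mu}{\delta_\mu},\qquad(B_0)_{\mu\nu}=\frac\epsilon{2M}\frac{c\sqrt{w_\mu w_\nu}}{\Delta_{\mu\nu}}\quad(\mu\ne\nu).$$

Its off-diagonal part is antisymmetric. By (A.12), $\|B_0\|_2\lesssim\Lambda$, and the numerical range of $B_0$ lies in the sector $|\operatorname{Im}z|\le\frac{3|c|}{2s}\operatorname{Re}z$. So the eigenvalues of $B_0/\Lambda$ lie in a fixed closed triangle $\mathcal T$, obtained by truncating this sector.

By the comb condition, a fixed positive fraction of the indices have $\delta_\mu\le2\delta$. Hence $\operatorname{tr}B_0\gtrsim M\Lambda$. Along a subsequence, the empirical eigenvalue distributions of $B_0/\Lambda$ converge to a probability measure $\Pi$ on $\mathcal T$ whose mean $z_*$ is positive.

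*Step 2: approximation of $T$.* Fix an open sector $\Sigma=\{|\arg z|<\vartheta\}$, $\vartheta<\pi/2$, that contains $\mathcal T\setminus\{0\}$. Define $B(\lambda)$ by

$$w^{1/2}T(\lambda)w^{-1/2}=I-B(\lambda)/\lambda.$$

We claim that there is a constant $C_0$ such that, uniformly for $z$ in each compact subset of $\Sigma$ and for large $M$,

$$\|B(\Lambda z)\|_2\le C_0\Lambda,\qquad\|B(\Lambda z)-B_0\|_F=o(\Lambda\sqrt M).\tag{A.15}$$

Here $\|\cdot\|_F$ is the Frobenius norm.

For $\nu\ne\mu$, replace $H_{\mu\nu}(\epsilon)$ by $\epsilon n_\nu c/(2\Delta_{\mu\nu})$. This changes $B$ by $O(\Lambda\epsilon/\delta)=o(\Lambda)$ in norm. The remaining off-diagonal entries of $B-B_0$ are $-\sqrt{w_\mu/w_\nu}\,H_{\mu\nu}(p)$. By (A.13), they form a matrix of spectral norm $O(\Lambda)$. Since $|p^2+\Delta^2|\gtrsim|p|^2+\Delta^2$ for $p\in\Sigma$, its squared Frobenius norm is $O(M\Lambda^2\delta/|p|)=o(M\Lambda^2)$.

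The diagonal entries of $B$ are now $\frac\epsilon{2M}\sum_{\nu\ne\mu}w_\nu f(\Delta_{\mu\nu})$, where

$$f(\Delta)=\frac{sp+c\Delta}{p^2+\Delta^2}-\frac c\Delta,\qquad|f(\Delta)|+|\Delta f'(\Delta)|\lesssim\frac{|p|}{|\Delta|(|p|+|\Delta|)}.$$

In this sum, discard the indices outside $J_\mu$, replace $w_\nu$ by $w_\mu$ and $\Delta_{\mu\nu}$ by $(\mu-\nu)\delta_\mu$, and then extend the sum to the whole lattice. By Lemma A.1 and (A.14), the total error is

$$O\Big(\frac{|p|\log M}{\delta W}+\frac1{\delta\log M}\Big)=o(1/\delta).$$

Since $|\coth z-1|\le1/\operatorname{Re}z$ for $\operatorname{Re}z>0$, the lattice sum is

$$\sum_{l\ne0}f(l\delta_\mu)=\frac{\pi s}{\delta_\mu}\coth\frac{\pi p}{\delta_\mu}-\frac sp=\frac{\pi s}{\delta_\mu}+O\Big(\frac1{|p|}\Big).$$

Thus $B_{\mu\mu}=(B_0)_{\mu\mu}+o(\Lambda)$ uniformly in $\mu$, which proves (A.15). We enlarge $C_0$ so that also $\|B_0\|_2\le C_0\Lambda$ and $\mathcal T\subset\{|z|\le C_0\}$.

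*Step 3: analytic continuation.* Since $\det T$ has no zeros in the right half-plane, $U_M(z)=M^{-1}\log\det T(\Lambda z)$ is holomorphic on $\Sigma$. On each compact subset, $\operatorname{Re}U_M\le\log(1+C_0/|z|)$ for large $M$.

Fix a closed disc in $\Sigma\cap\{|z|>2C_0\}$, and choose the branch that equals

$$-\frac1M\sum_{k\ge1}\frac{\operatorname{tr}B(\Lambda z)^k}{k(\Lambda z)^k}$$

on this disc. By (A.15), $\operatorname{tr}B^k-\operatorname{tr}B_0^k=o(M\Lambda^k)$ for each $k$. Hence $U_M$ converges on the disc to

$$U(z)=\int\log(1-z'/z)\,d\Pi(z'),$$

which is holomorphic on $\mathbb C\setminus\mathcal T$. By Montel's theorem, a subsequence of $U_M$ converges on all of $\Sigma$. Since $\Sigma\setminus\mathcal T$ is connected, the limit extends $U$ holomorphically to $\mathbb C\setminus\{0\}$, with $\operatorname{Re}U\le\log(1+C_0/|z|)$.

It follows that $|ze^{U(z)}|\le|z|+C_0$. So $ze^{U(z)}$ is a polynomial of degree at most one, and its expansion at infinity identifies it as $z-z_*$. But $ze^{U(z)}$ cannot vanish at $z_*\ne0$. This contradiction proves the proposition. ∎
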